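\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}

\title[Rounds and Queries in Recovery from Pooled Data]{The Exact Trade-off Between Rounds and Queries in Approximate Recovery from Pooled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the pooled data problem $n$ agents hold hidden bits, about $k=n^\theta$ of them ones, and a query reports a possibly noisy count of the ones in a pool. Hahn-Klimroth, Kaaser and Rau showed that one round of thresholding finds most ones from about $2k\ln(n/k)$ noiseless queries. They asked whether neural networks can do better, and whether coarser queries can be handled.

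We determine what each further round of decoding is worth. For every query channel and every $r$ we find the sharp number of non-adaptive queries for approximate recovery in $r$ rounds, optimized over all decoders and all random block designs. The information gained per query is the area of the largest $r$-step staircase under an explicit curve. Without noise this is $r/2+O(1)$ nats, and $\Theta(\ln n)$ rounds are necessary and sufficient to work with $O(k)$ queries. On the Z-channel with sensitivity $s<1$ and large pools it is $\frac r2(1-(1-s)^{1/r})$. The lower bounds are unconditional. They hold for all protocols with $kn^{o(1)}$ bits of communication and unlimited local computation, which includes graph neural networks of subpolynomial width and precision.
\end{abstract}

\maketitle

\section{Introduction}

An instance of the \emph{pooled data problem} consists of $n$ agents, each with a hidden bit $\sigma_i\in\{0,1\}$. The bits are independent and equal one with probability $p=k/n$, where $k=n^\theta$ for a fixed $\theta\in(0,1)$. A query is a pool of agents, and its result is the number of ones in the pool, possibly distorted by noise. All queries are carried out in parallel. We have to choose the pools and a decoder so that few queries suffice to recover the \emph{ground truth} $\sigma$ approximately.

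The known efficient decoders lie at two extremes. In the thresholding algorithm each agent adds up the results of its queries and decides at once. This takes one round of communication and $\Theta(k\ln n)$ queries \cite{GHKL,HK,HKR}. Spatial coupling needs only $O(k)$ noiseless queries, but its decoder works through polynomially many compartments, one after another \cite{HM}. We ask how many queries are needed if the decoder may use $r$ rounds.

\subsection{Background}
The pooling graph can be viewed as a network in which agents and queries exchange messages. Belief propagation, approximate message passing and graph neural networks all operate in this way, and the number of rounds is their depth. The cost of many rounds is the stated reason for preferring thresholding to approximate message passing in \cite{HK}.

Hahn-Klimroth, Kaaser and Rau \cite{HKR} analyzed thresholding on a doubly regular design. On the Z-channel, where each one is read correctly with probability $s$ and zeros are never misread, they obtain approximate recovery from $(2/s+o(1))k\ln(n/k)$ queries. They close with two questions: whether neural networks can improve on such combinatorial rules, and whether the approach extends to semi-quantitative queries, which only report a range for the count. To settle the first question one needs a lower bound that holds for every choice of weights, even if the design is tailored to the network.

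\subsection{Related Work}
Without noise, the information-theoretic threshold for exact recovery is $2\frac{1-\theta}{\theta}k$ \cite{Dja,FL,GHKL}. Recent bounds under noise are due to Li, Sangwan, Li and Mazumdar \cite{LSLM}. Spatial coupling gives efficient decoders for pooled data \cite{HM} and for noiseless, noisy and threshold group testing \cite{CGHL,CHH,CHK}. The one-round rule is known in group testing as separate decoding of items \cite{SC}. Evidence for computational barriers on two standard group testing designs comes from low-degree polynomials \cite{CGHWZ}.

Iterations have been studied more closely in coding theory. Staircases under transfer curves, and the identity between area and mutual information, are the language of EXIT charts \cite{AKB}. Sason and Wiechman \cite{SW} used this picture to bound the number of iterations of the standard iterative decoder on the erasure channel. Our design adapts the power allocation and successive decoding of sparse superposition codes \cite{JB,VTB}.

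Lower bounds for whole classes of decoders are known in other settings. Sahai and Grover \cite{SG} count the nodes that a message can reach, which requires small degrees. Celentano, Montanari and Wu \cite{CMW} bound the error of first-order methods on a matrix with i.i.d.\ Gaussian entries. Loukas \cite{Lou} derives worst-case depth bounds for graph neural networks from communication complexity, and Braverman et al.\ \cite{BGMNW} treat sparse regression with the samples split over machines. We know of no earlier lower bound on the number of decoding rounds for pooled data or group testing.

\subsection{Our contribution}
We attach to each query channel $W$ an explicit number $C_r(W)$. Finding a fraction $1-2\eps$ of the ones in $r$ rounds takes
\[
(1+o(1))\,(1-2\eps)\,\frac{k\ln(n/k)}{C_r(W)}
\]
queries (Theorem~\ref{thm:main}). Thresholding on a design with $r$ layers attains this number. No distributed protocol with $kn^{o(1)}$ bits of communication does better on any \emph{block design}, a class that contains Bernoulli, regular and spatially coupled constructions. The channel is arbitrary, so semi-quantitative queries are included.

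Without noise, the product of rounds and queries is asymptotically constant for $1\ll r\ll\ln n$, and the optimal order $O(k)$ of queries costs exactly $\Theta(\ln n)$ rounds (Theorem~\ref{thm:noiseless}). The design has to cooperate: on the doubly regular design even polynomially many rounds do not improve on the bound of \cite{HKR} (Theorem~\ref{thm:regular}).

The main work is the lower bound. We use the density-restoring partitions of G\"o\"os, Pitassi and Watson \cite{GPW} (compare presampling in cryptography \cite{CDGS}) to summarize a protocol's knowledge by a short list of agents. We then show that every one on the list has to be paid for with about $\ln(n/k)$ nats of information from the queries. A charging argument arranges these payments into a staircase with one step per round.

\subsubsection*{Outline} Section~\ref{sec:model} contains the model, the algorithm and the theorems. Section~\ref{sec:examples} evaluates them for several channels. The proofs are in Section~\ref{sec:analysis}, and Section~\ref{sec:discussion} discusses their scope.

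\section{Model and Contribution}\label{sec:model}

Let $D=\{i:\sigma_i=1\}$. A pooling design with $m$ queries is a random matrix $A$, independent of $D$, where $A_{ai}$ is the number of times that agent $i$ is part of query $a$. We write $A_i$ for the column of agent $i$. For a set $Z$ of agents, $A_Z$ denotes their columns and $X_a(Z)=\sum_{i\in Z}A_{ai}$.

A \emph{channel} $W$ assigns to each count $x\ge0$ a distribution $W(\cdot\mid x)$ on a countable set. Given $A$ and $D$, the results $Y_a\sim W(\cdot\mid X_a(D))$ are independent. The channel is \emph{non-trivial} if $W(\cdot\mid x)$ depends on $x$. The Z-channel has $W(\cdot\mid x)=\Bin(x,s)$, and $s=1$ is the noiseless case.

Fix $\eps\in(0,1/2)$. As in \cite{HKR}, an estimate $\tilde\sigma$ achieves \emph{$\eps$-recovery} if it differs from $\sigma$ in at most $2\eps|D|$ positions. We write w.h.p.\ for ``with probability $1-o(1)$''.

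\begin{definition}[Block design]
The agents are divided into classes $V_1,\dots,V_K$ of size at least $(n/k)\ln^4n$. Let $Q$ be a distribution under which the columns are independent, columns of the same class are identically distributed, and every pool has expected size at most $n$. Each class is of one of three kinds.
\begin{itemize}
\item \emph{Bernoulli:} the entries are independent Bernoulli variables with arbitrary means that are at most $1/\ln n$.
\item \emph{Poisson:} the entries are independent Poisson variables with arbitrary means.
\item \emph{Regular:} an agent has a fixed number of half-edges, divided into at most $\ln n$ groups. Each half-edge independently picks a query from an arbitrary distribution that depends on its group.
\end{itemize}
Every such $Q$ is a block design. If all classes also have size at least $k\ln^4n$, then so is $Q$ conditioned on prescribed pool sizes $\Gamma_a\le n$, provided that this event has probability at least $n^{-2m}$.
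\end{definition}

We put $\lambda_a(Z)=\E_QX_a(Z)$ for a fixed set $Z$, and we write $X(Z)$ and $\lambda(Z)$ for the corresponding vectors.

\subsection{Rounds}
Rounds always refer to decoding. The queries themselves are non-adaptive.

\begin{definition}[Message passing]
Initially an agent knows its column and a query knows its result. In each round, every query first sends arbitrary messages to its agents. Then every agent sends to each of its queries an element of a commutative semigroup of size at most $2^b$, where $b=n^{o(1)}$, and the query receives the sum of these elements. In round $r$ the agents output their estimates instead. Messages and outputs are arbitrary functions of what the node knows and of the names of sender and recipient.
\end{definition}

This covers graph neural networks with arbitrary weights and activations whose query nodes aggregate $n^{o(1)}$ fixed-point numbers of $n^{o(1)}$ bits by sums, means or maxima. We prove the lower bounds in a stronger model.

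\begin{definition}[Protocol]
The agents are distributed over $q$ machines, each of which holds at most a fraction $2/q$ of every class. A machine knows the distribution of the design, the columns of its own agents and all results $Y$. In each of the rounds $1,\dots,r-1$ the machines simultaneously write messages of prescribed lengths on a blackboard, $B$ bits in total. In round $r$ each machine outputs estimates for its agents. Computation is unrestricted and may be randomized.
\end{definition}

For every constant $q$, a message passing algorithm is a protocol with the same number of rounds and $B\le qrmb$. Indeed, each machine writes down, for each query, the sum of its agents' messages. Every machine can then simulate all queries.

\subsection{Layered Thresholding Algorithm}
Consider a query that contains $N\sim\Po(u)$ ones that are already known and, independently, $M\sim\Po(w)$ unknown ones, where $w>0$. Let $Y\sim W(\cdot\mid N+M)$ and $\hat M=\E[M\mid N,Y]$. Define
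\begin{equation}\label{eq:g}
g(u,w)=\E\Big[\hat M\ln\frac{\hat M}{w}\Big],\qquad
\kappa_\lambda(u)=\frac{g(u,\lambda-u)}{\lambda-u}\quad(0\le u<\lambda).
\end{equation}
As we will see, $\kappa_\lambda(u)$ is the Kullback--Leibler divergence caused by one additional one in the pool, and it is non-decreasing in $u$.

\begin{definition}[$r$-round capacity]
A \emph{staircase} is a sequence $0=u_0\le u_1\le\dots\le u_r=\lambda$. Its $j$-th step has area $(u_j-u_{j-1})\kappa_\lambda(u_{j-1})$, read as $0$ if $u_j=u_{j-1}$. We set
\[
C_r(W,\lambda)=\sup_{u_1,\dots,u_{r-1}}\ \sum_{j=1}^r(u_j-u_{j-1})\,\kappa_\lambda(u_{j-1}),\qquad C_r(W)=\sup_{\lambda>0}C_r(W,\lambda).
\]
\end{definition}

A staircase describes a \emph{layered design}. It has disjoint layers $V_1,\dots,V_r$, and an agent of $V_j$ joins each query $\Po(P_j)$ times, where $p|V_j|P_j\approx u_j-u_{j-1}$. The other agents are not queried and output $0$. The layer sizes, the bounded functions $h_j$ and the thresholds $T_j$ are specified in Section~\ref{sec:upper}.

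\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
\textbf{Algorithm 1: Layered thresholding.}

\emph{I. Measurements.} Every query $a$ obtains $Y_a$ and sets $N_a=0$.

\emph{II. Estimates.} In round $j=1,\dots,r$:
\begin{enumerate}
\item every query $a$ sends $h_j(N_a,Y_a)$ to its agents;
\item every agent $i\in V_j$ computes the score $\Psi_i=\sum_aA_{ai}h_j(N_a,Y_a)$ and sets $\tilde\sigma_i=\mathbf 1\{\Psi_i>T_j\}$;
\item if $j<r$, every query $a$ receives $\sum_{i\in V_j}A_{ai}\tilde\sigma_i$ and adds it to $N_a$.
\end{enumerate}}}

\subsection{Formal Results}

\begin{theorem}\label{thm:main}
Fix a non-trivial channel $W$, an integer $r\ge1$ and $\gamma>0$, and let
\[
m_r=(1-2\eps)\,\frac{k\ln(n/k)}{C_r(W)}.
\]
\begin{enumerate}
\item[(a)] If $m\ge(1+\gamma)m_r$, there is a block design on which Algorithm~1 achieves $\eps$-recovery in at most $r$ rounds w.h.p.
\item[(b)] If $m\le(1-\gamma)m_r$ and $q$ is a sufficiently large constant, then on every block design every $r$-round protocol with $B\le kn^{o(1)}$ fails to achieve $\eps$-recovery w.h.p. In particular, every $r$-round message passing algorithm fails.
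\end{enumerate}
\end{theorem}

The next theorem lets the number of rounds grow.

\begin{theorem}\label{thm:noiseless}
The noiseless channel has $C_r=r/2+O(1)$. Moreover, the following holds for this channel.
\begin{enumerate}
\item[(a)] If $r\to\infty$ and $r=o(\ln n)$, both parts of Theorem~\ref{thm:main} hold with
\[
m_r=(1-2\eps)\,\frac{2k\ln(n/k)}{r}.
\]
\item[(b)] Algorithm~1 achieves $\eps$-recovery w.h.p.\ with $O(k)$ queries and $O(\ln n)$ rounds.
\item[(c)] Let $\beta<1$ and let $q$ be a sufficiently large constant. Every protocol with $B\le n^\beta$ that achieves $\eps$-recovery on a block design with probability $\Omega(1)$ satisfies $r(m+k)=\Omega(k\ln n)$. Hence $O(k)$ queries require $\Omega(\ln n)$ rounds.
\end{enumerate}
\end{theorem}

We say that a design has \emph{large pools} if $\min_ap\lambda_a([n])\to\infty$, that is, if every pool is expected to contain many ones. This is the regime of \cite{HKR}.

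\begin{theorem}\label{thm:Z}
Consider the Z-channel with $0<s<1$ and restrict attention to block designs with large pools. For every fixed $r$, both parts of Theorem~\ref{thm:main} hold with
\[
m_r=(1-2\eps)\,\frac{2k\ln(n/k)}{r\big(1-(1-s)^{1/r}\big)}.
\]
\end{theorem}

Finally, the doubly regular design of \cite{HKR} is the configuration model in which every pool has size $\Gamma\le n$ and all agent degrees are within one of $\Delta=m\Gamma/n$.

\begin{theorem}\label{thm:regular}
Consider the Z-channel with $0<s\le1$ and the doubly regular design with $p\Gamma\to\infty$ and $\Delta\to\infty$. Let $\gamma\in(0,1)$ and $m\le(1-\gamma)\frac2sk\ln(n/k)$. Let $q$ be a sufficiently large constant, and let each machine hold at most $2n/q$ agents. Then every protocol with $B\le k(n/k)^{\gamma/3}$ fails to achieve $\eps$-recovery w.h.p., whatever its number of rounds.
\end{theorem}

\section{Examples}\label{sec:examples}

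By Lemma~\ref{lem:basic} below, the area under $\kappa_\lambda$ is the mutual information between a $\Po(\lambda)$ count and its result. So $C_r(W,\lambda)$ increases to this mutual information as $r\to\infty$. The price of stopping after $r$ rounds is the area between the curve and the staircase.

\subsubsection*{Z-channel} The table shows the constant in front of $(1-2\eps)k\ln(n/k)$ in Theorem~\ref{thm:Z}. The first column is the constant $2/s$ of \cite{HKR}. The distance to the last column is of order $1/r$.
\begin{center}
\begin{tabular}{l|ccccc}
 & $r=1$ & $r=2$ & $r=4$ & $r=8$ & $r\to\infty$\\ \hline
$s=0.5$ & 4.00 & 3.41 & 3.14 & 3.01 & 2.89\\
$s=0.9$ & 2.22 & 1.46 & 1.14 & 1.00 & 0.87\\
$s=0.99$ & 2.02 & 1.11 & 0.73 & 0.57 & 0.43
\end{tabular}
\end{center}

\subsubsection*{Noiseless queries} Here $g(u,w)=\E[M\ln(M/w)]$. Numerically, its maximum is $C_1\approx0.58$, at $w\approx1.34$. For a single round, small pools are therefore better than large ones, which give $1/2$.

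\subsubsection*{Coarse queries} For semi-quantitative queries, $\hat M$ is the mean of a Poisson variable conditioned on an interval, so \eqref{eq:g} is explicit. In binary group testing $g(u,w)=-we^{-u}\ln(1-e^{-w})$. Thus $C_1=\ln^22$, the rate of separate decoding \cite{SC}, and $C_r\to\ln2$, the counting bound.

\section{Formal Analysis}\label{sec:analysis}

We first study a single query, with bounds that are uniform in the channel and the pool size. Section~\ref{sec:upper} analyzes Algorithm~1. Sections~\ref{sec:lists} to~\ref{sec:rounds} prove the lower bound, and Section~\ref{sec:proofs} derives the theorems.

\subsection{Properties of a Single Query}
Let $W_w(y\mid x)=\E\,W(y\mid x+\Po(w))$ and $\varphi(x)=x\ln x-x+1$. Note that $0\le\varphi(x)\le(x-1)^2$. The identity $\E[Mf(M)]=w\,\E f(M+1)$ gives
\begin{equation}\label{eq:xi}
\xi:=\frac{\hat M}{w}=\frac{W_w(Y\mid N+1)}{W_w(Y\mid N)},\qquad g(u,w)=w\,\E\varphi(\xi).
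\end{equation}
So $\kappa_\lambda(u)$ is the divergence of the law of $(N,Y)$ with an additional one in the pool from the law without it.

\begin{lemma}\label{lem:basic}
For every channel the following holds.
\begin{enumerate}
\item[(i)] $0\le g(u,w)\le w\ln(1+1/w)\le1$. In particular, $C_r(W)\le r$.
\item[(ii)] $\kappa_\lambda$ is non-decreasing, and $\int_0^\lambda\kappa_\lambda$ is the mutual information between a $\Po(\lambda)$ count and its result.
\item[(iii)] Let $N,N',M$ be independent Poisson variables with means $u,v$ and $w>0$. Let $\lambda=u+v+w$, $Y\sim W(\cdot\mid N+N'+M)$ and
\[
\iota=\ln\frac{W_w(Y\mid N+N')}{W_{v+w}(Y\mid N)}.
\]
Then $\ln\E e^{\rho\iota}\le\rho v\big(\kappa_\lambda(u+v)+\rho/w\big)$ for $0<\rho\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\E\xi=1$, Jensen's inequality gives $\E[\xi\ln\xi]\le\ln\E\xi^2\le\ln(1+1/w)$, which is (i). Lowering $u$ at fixed $\lambda$ amounts to thinning $N$ at random. So $\kappa_\lambda$ is non-decreasing by data processing.

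Fix $y$ and put $f_z(x)=W_{\lambda-z}(y\mid x)$ and $\mathcal H_y(z)=\E[f_z(N_z)\ln f_z(N_z)]$, where $N_z\sim\Po(z)$. We have $\partial_zf_z(x)=f_z(x)-f_z(x+1)$, and $\partial_z\E f(N_z)=\E[f(N_z+1)-f(N_z)]$ for bounded $f$. Hence, for $z<\lambda$,
\[
\mathcal H_y'(z)=\E\Big[f_z(N_z)\,\varphi\Big(\frac{f_z(N_z+1)}{f_z(N_z)}\Big)\Big].
\]
We may differentiate under the expectation because $f_z(x+1)^2\le(1+\frac1{\lambda-z})f_z(x)$ by Cauchy--Schwarz. The derivatives are non-negative, and their sum over $y$ is $\kappa_\lambda(z)$. Integrating over $[0,\lambda]$ completes (ii). As $\E[\iota\mathbf 1\{Y=y\}]=\mathcal H_y(u+v)-\mathcal H_y(u)$, we also get $\E\iota=\int_u^{u+v}\kappa_\lambda\le v\kappa_\lambda(u+v)$.

Let $\pi_v$ be the mass function of $\Po(v)$. The negative binomial series gives
\begin{equation}\label{eq:chi}
\sum_{i,j}\frac{\pi_v(i)\pi_w(j)^2}{\pi_{v+w}(i+j)}
=e^{-w}\sum_j\frac{w^{2j}}{j!\,(v+w)^j}\sum_i\binom{i+j}{i}\Big(\frac v{v+w}\Big)^i=1+\frac vw .
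\end{equation}
Thus the law of $(N',N'+M)$ has $\chi^2$-divergence $v/w$ from the product of its marginals. The pair $(N,Y)$ depends on $N'$ only through $N'+M$, so data processing gives $\E e^{\iota}\le1+v/w$. Also $\E e^{-\iota}\le1$. Now (iii) follows from $e^{\rho x}\le1+\rho x+\rho^2(e^x+e^{-x}-2)$.
\end{proof}

The next lemma shows that bounded scores lose almost nothing. For a bounded function $h=h(N,Y)$ let
\[
\Phi(h)=\E\big[Mh-w(e^h-1)\big]=\E\big[(M-w)h-w(e^h-1-h)\big].
\]

\begin{lemma}\label{lem:score}
We have $\Phi(h)\le g(u,w)$. For every $\gamma>0$ there is $H=H(\gamma)\ge1$ such that for all $W,u,w$ some $h$ with $|h|\le H\min\{1,w^{-1/2}\}$ satisfies $\Phi(h)\ge g(u,w)-\gamma$.
\end{lemma}

\begin{proof}
We have $\Phi(h)=w\,\E[\xi h-e^h+1]$. The function $x\mapsto\xi x-e^x+1$ is concave, vanishes at $0$, and has supremum $\varphi(\xi)$ at $x=\ln\xi$. This gives the first claim.

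By Lemma~\ref{lem:basic}(i) there is $w_0\le1$ such that $h=0$ works for $w\le w_0$. For $w>w_0$ let $h$ be $\ln\xi$ clipped to $[-c,c]$, where $c=H\min\{1,w^{-1/2}\}$. Put $\zeta=\sqrt w(\xi-1)$, so that $\E\zeta^4\le3+1/w_0$. The loss $w(\varphi(\xi)-\xi h+e^h-1)$ vanishes unless $|\ln\xi|>c$, and it is at most $w\varphi(\xi)\le\zeta^2$. There are three cases.
\begin{itemize}
\item If $\xi>e^c$, then $\zeta>c\sqrt w\ge H\sqrt{w_0}$.
\item If $\xi<e^{-c}$ and $w>H$, then $|\zeta|\ge\sqrt w\min\{c,1\}/2\ge\sqrt H/2$.
\item If $\xi<e^{-c}$ and $w\le H$, then the loss is at most $we^{-c}\le He^{-\sqrt H}$.
\end{itemize}
Since $\E[\zeta^2\mathbf 1\{|\zeta|\ge x\}]\le(3+1/w_0)/x^2$, the expected loss is below $\gamma$ for large $H$.
\end{proof}

Knowing a small share of the unknown ones hardly changes $g$.

\begin{lemma}\label{lem:cont}
There is a function $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$ such that, for all $W,u,w$ and $0<\delta\le1/2$,
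\[
g(u+\delta w,(1-\delta)w)\le g(u,w)+\omega(\delta).
\]
\end{lemma}

\begin{proof}
Write $M=M_1+M_2$ with independent $M_1\sim\Po(\delta w)$ and $M_2\sim\Po((1-\delta)w)$. Given $\gamma$, let $h=h(N+M_1,Y)$ be the score of Lemma~\ref{lem:score} for the left-hand side. Then $\sqrt w|h|$ and $w(e^h-1-h)$ are $O_\gamma(1)$. As $\E|M_1-\delta w|\le\sqrt{\delta w}$,
\[
g(u+\delta w,(1-\delta)w)-\gamma\le\E\big[(M-w)h-w(e^h-1-h)\big]+O_\gamma(\sqrt\delta).
\]
The integrand is $O_\gamma(1+|M-w|/\sqrt w)$. By \eqref{eq:chi}, the joint law of $M_1$ and $(N,M,Y)$ has $\chi^2$-divergence $\delta/(1-\delta)$ from the product law. By Cauchy--Schwarz, replacing $M_1$ inside $h$ by an independent copy therefore changes the expectation by $O_\gamma(\sqrt\delta)$. The new expectation is an average of values of $\Phi$ for the pair $(u,w)$, so it is at most $g(u,w)$. Take $\omega(\delta)=\inf_\gamma(\gamma+O_\gamma(\sqrt\delta))$.
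\end{proof}

\subsection{Thresholding the Scores}\label{sec:upper}

\begin{proposition}\label{prop:upper}
For all $\gamma,\alpha\in(0,1)$ there is $c>0$ with the following property. Take a staircase, possibly depending on $n$, with $r\le\ln n$ and $\lambda\le n^c$, whose steps all have area at least $\alpha$. Let $C$ be its total area. If $m\ge(1+\gamma)(1-2\eps)k\ln(n/k)/C$, then Algorithm~1 achieves $\eps$-recovery w.h.p.\ on a suitable layered block design.
\end{proposition}

\begin{proof}
\emph{Parameters.} We may decrease $\gamma$ and ignore surplus queries. So assume that $(1+\gamma)(1-2\eps)<1$ and that $m$ is the stated bound rounded up. Then $m=\Omega(k)$, because $C\le\ln n$. Let $\eta>0$ be a small constant, $v_j=u_j-u_{j-1}$ and $w_j=\lambda-u_{j-1}$. Since $g(u_{j-1},w_j)\ge\alpha$, Lemma~\ref{lem:score} with $H=H(\eta\alpha)$ provides scores $h_j$ with $\Phi_j:=\Phi(h_j)\ge(1-\eta)g(u_{j-1},w_j)$. Let $\E_j$ denote expectation in the single-query model with parameters $(u_{j-1},w_j)$. We set
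\begin{gather*}
\Delta_j=(1+3\eta)\frac{w_j}{\Phi_j}\ln\frac nk,\qquad P_j=\frac{\Delta_j}m,\qquad |V_j|=\Big\lfloor\frac{v_j}{pP_j}\Big\rfloor,\\
T_j=\Delta_j\E_j[e^{h_j}-1]+(1+2\eta)\ln\frac nk .
\end{gather*}
Then $v_j/P_j$ is the area of step $j$ times $m/\ln(n/k)$, up to a factor between $\frac{1-\eta}{1+3\eta}$ and $1$. So every layer has size $\Omega(n/\ln n)$. For small $\eta$ the layers cover at least $(1+\gamma/2)(1-2\eps)n$ agents and leave $\Omega(n)$ agents uncovered. Hence we have a block design, and it suffices to show that only $o(k)$ agents of the layers are misclassified.

\emph{Ideal scores.} Condition on a set $D$ with $|D\cap V_j|=(1+O(k^{-1/3}))v_j/P_j$ for all $j$, which holds w.h.p. For $i\in V_j$ let $\Psi_i^*$ be the score computed with the true count $X_a(D\cap(V_1\cup\dots\cup V_{j-1}))$ in place of $N_a$. The queries are independent. In each of them, this count and the count of the remaining ones other than $i$ are within total variation distance $O(\lambda k^{-1/3})$ of independent $\Po(u_{j-1})$ and $\Po(w_j)$ variables.

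Let $\E_j^+$ refer to the model with an additional one in the pool, and let $\rho=\eta\alpha/(8H^2)$. Splitting according to $A_{ai}=0$, $A_{ai}=1$ and $A_{ai}\ge2$, we obtain
\begin{align*}
\ln\E e^{\Psi_i^*}&\le\Delta_j\E_j[e^{h_j}-1]+o(1)&&\text{if }\sigma_i=0,\\
\ln\E e^{-\rho\Psi_i^*}&\le\Delta_j\E_j^+[e^{-\rho h_j}-1]+o(1)&&\text{if }\sigma_i=1.
\end{align*}
The error terms are $O(\Delta_j\lambda k^{-1/3}+\Delta_j^2/m)$, which is $o(1)$ for small $c$ because $\Delta_j=O(\lambda\ln n)$. Since $\E_j^+h_j=\E_j[Mh_j]/w_j$, we have $\Delta_j\E_j^+h_j=T_j+\eta\ln(n/k)$. Moreover, $e^{-\rho h_j}-1\le-\rho h_j+\rho^2H^2/w_j$ and $\Delta_j/w_j\le2\ln(n/k)/\alpha$.

Call $i$ \emph{bad} unless $\Psi_i^*$ lies on the correct side of $T_j$ with a margin of $\frac\eta2\ln(n/k)$. By Markov's inequality, a zero is bad with probability $O(p^{1+3\eta/2})$ and a one with probability $O(p^{\rho\eta/4})$. So w.h.p.\ at most $f=\lceil kn^{-c_1}\rceil$ agents are bad, where $c_1\in(0,\theta)$ does not depend on $c$.

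\emph{Errors do not spread.} Let $c\le c_1/10$ and $d=\lceil6/c_1\rceil$. W.h.p.\ all agent degrees are at most $n^{2c}$. The $h_j$ are bounded, so a misclassified agent that is not bad has at least $d$ edges into queries that contain a misclassified agent of an earlier layer.

Suppose that $2f$ agents of the layers are misclassified, and take the first $2f$ in a fixed order that respects the layers. At least $f$ of them have $d$ edges into queries of their predecessors among these $2f$. Exposing the columns one by one, we bound the probability that such agents exist, all of degree at most $n^{2c}$, by
\[
n^{2f}4^f\big(2fn^{2c}\max_jP_j\big)^{df}\le n^{2f}4^fn^{-c_1df/2}=o(1).
\]
Thus fewer than $2f=o(k)$ agents of the layers are misclassified.
\end{proof}

\subsection{The Lists of a Protocol}\label{sec:lists}
In Sections~\ref{sec:lists} to~\ref{sec:rounds} the channel is arbitrary, $q$ is fixed, $1\le m=O(k\ln n)$, and $B\le n^\beta$ for a fixed $\beta<1$. All estimates are uniform in the design and the protocol, so we may fix the protocol's random bits. Dropping silent rounds, we have $r\le n$.

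W.h.p.\ a successful run declares at most $3k$ ones, so we may assume that no machine ever declares more. We let the machines write their outputs on the blackboard in round $r$. The total is then $B'=B+O(k\ln n)$ bits.

We first compare block designs with Poisson designs.

\begin{lemma}\label{lem:poisson}
If $|Z|\le2k$, then $Q(X(Z)=x)\le e^{O(k)}\prod_a\pi_{\lambda_a(Z)}(x_a)$ for all $x$.
\end{lemma}

\begin{proof}
Bounds of this form multiply under convolution, so we treat the three kinds of classes separately. Poisson classes contribute the factor $1$. D\"umbgen and Wellner \cite{DW} proved that the mass function of a sum of independent Bernoulli variables with means at most $p_*$ is at most $(1-p_*)^{-1}$ times the Poisson mass function of the same mean. So the Bernoulli classes together contribute $(1-1/\ln n)^{-m}=e^{O(k)}$.

The half-edges of one group in one regular class yield a multinomial vector with at most $mn\le n^2$ trials. This is a Poisson vector conditioned on its sum being equal to its mean, an event of probability at least $n^{-2}$. There are at most $K\ln n\le k/\ln^3n$ groups, so they contribute $e^{o(k)}$.
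\end{proof}

We write the design as $\mu=Q(\cdot\mid\cE)$. If pool sizes are prescribed, $\cE$ is that event, and we split it according to the number of edges that each machine contributes to each pool. Otherwise we let $\cE$ be the event that no machine contributes more than $n^2$ edges to any pool. It has probability $1-o(1)$, so conditioning on it is harmless. In both cases $Q(\cE)\ge n^{-2m}$, and $\cE$ is a disjoint union of at most $n^{2qm}$ finite \emph{boxes} $\Omega^1\times\dots\times\Omega^q$, where $\Omega^t$ constrains only the columns of machine $t$.

\begin{definition}
A set $\Omega$ of matrices is a \emph{cell with fixed set $F$} if $A_F$ is constant on $\Omega$ and
\begin{equation}\label{eq:spread}
Q(A_Z=\mathbf a\mid\Omega)\le e^{|Z|}\,Q(A_Z=\mathbf a)\qquad\text{for all $\mathbf a$ and all $Z$ disjoint from $F$.}
\end{equation}
\end{definition}

A box whose factors are cells is a cell. We produce cells by the density-restoring partition of \cite{GPW}, which we restate for the measure $Q$. Suppose that $A_{F^t}$ is constant on $\Omega^t$, and start with $\Omega'=\Omega^t$. While $Q(\Omega')>0$, choose an inclusion-maximal set $Z$ of agents of machine $t$ outside $F^t$ such that some $\mathbf a$ satisfies
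\[
Q(A_Z=\mathbf a\mid\Omega')\ge e^{|Z|}\,Q(A_Z=\mathbf a)>0.
\]
The empty set always qualifies. Remove $\Omega'\cap\{A_Z=\mathbf a\}$ from $\Omega'$. By maximality, the removed part is a cell with fixed set $F^t\cup Z$.

Now fix a result vector $y$ and run the protocol on $(A,y)$. We start from the box that contains $A$, partition each factor, and pass to the cell that contains $A$. Its fixed set $F_0$ depends only on $A$. If no pool sizes are prescribed, then $F_0=\emptyset$, since every factor has probability $1-o(1)$. Whenever machine $t$ writes a bit, we restrict $\Omega^t$ accordingly, partition it again, and pass to the cell that contains $A$. Within a round, the evolution of $\Omega^t$ does not depend on the order in which the machines write.

We take \emph{snapshots} of this process. There is one after each bit when the machines write in the order $1,\dots,q$. There is also a snapshot $(j,t)$, at which round $j-1$ is complete and only machine $t$ has written its message of round $j$. For each $y$ and each of these $O(n)$ snapshots, the cells partition $\cE$.

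The \emph{list} $\cL$ of a snapshot consists of its fixed set and of the agents declared as ones in the outputs completed so far. It is determined by $y$ and the cell. Lists only grow, and a bit written by machine $t$ adds only agents of machine $t$.

\begin{lemma}\label{lem:short}
W.h.p.\ $|F_0|=O(k\ln^2n)$, and all lists have size at most $\ell=3B+O(k\ln^2n)$.
\end{lemma}

\begin{proof}
Fix $y$ and let $A\sim\mu$. For a box $\Omega$ on which $A_F=\mathbf a$, consider the potential
\[
\Pi=|F|+\ln\frac{Q(A_F=\mathbf a)}{Q(\Omega)}\ge|F|.
\]
For the initial box, $\E e^{\Pi}\le n^{2qm}/Q(\cE)\le n^{2(q+1)m}$. Restricting to the value of a bit multiplies $e^{\Pi/2}$ by at most $\sqrt2$ in conditional expectation. A partition raises $\Pi$ by at most $\ln(Q(\Omega^t)/Q(\Omega'))$, where $\Omega'$ is the remainder just before the cell of $A$ is removed. This exceeds $z$ with probability at most $e^{-z}$, so a partition multiplies $e^{\Pi/2}$ by at most $2$ in conditional expectation.

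Hence the final fixed set satisfies $\E e^{|F|/2}\le n^{(q+1)m}2^q3^{B'}$. Let $\mathcal B_y$ be the set of matrices for which $|F|>3B'+(2q+12)m\ln n$. Then $\mu(\mathcal B_y)\le2^qn^{-5m}$ for every $y$.

The true results depend on $A$. However, on $\cE$ the vector $X(D)$ ranges over at most $n^{4m}$ values $x$. Thus
\[
\Pr(A\in\mathcal B_Y)\le\sum_x\sum_y\mu(\mathcal B_y)\prod_aW(y_a\mid x_a)\le2^qn^{-m}.
\]
The outputs add at most $3qk$ agents. The bound on $F_0$ is the case $B'=0$.
\end{proof}

\subsection{The Price of a Listed One}
Consider a partition $D=U\cup J\cup R$. We think of $U$ as known, of $J$ as newly found, and of $R$ as the rest. Put $u=\lambda(U)$, $v=\lambda(J)$, $w=\lambda(R)$ and $\lambda_a=\lambda_a(D)$. For vectors, write $W_w(y\mid x)=\prod_aW_{w_a}(y_a\mid x_a)$, and similarly for $W$. Define
\[
\iota(U,J,R)=\ln\frac{W_w(Y\mid X(U\cup J))}{W_{v+w}(Y\mid X(U))}.
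\]
The next two lemmas bound $\iota$ from both sides. They hold for all partitions simultaneously, so we may choose the partition after seeing the run.

\begin{lemma}\label{lem:price}
W.h.p., at every snapshot and for every partition with $J\subseteq\cL$ and $R\cap\cL=\emptyset$,
\[
\iota(U,J,R)\ge|J|\ln(n/\ell)-O(k).
\]
\end{lemma}

\begin{proof}
Fix a snapshot and a large constant $C'$, and put $\tau_J=e^{-C'k}(n/\ell)^{|J|}$. Let $P$ be the probability that $|D|\le2k$, that $|\cL|\le\ell$, and that some admissible partition has $e^\iota<\tau_J$. Then
\[
P\le\sum_y\sum_\Omega\mu(\Omega)\sum_{U,J,R}p^{|U|+|J|+|R|}\,G(y,\Omega,U,J,R).
\]
Here $\Omega$ runs over the cells for $y$ with $|\cL|\le\ell$, and $U,J,R$ run over the admissible disjoint triples whose union $D$ has size at most $2k$. The last factor is
\[
G=\E_Q\Big[W(y\mid X(D))\,\mathbf 1\big\{W_w(y\mid X(U\cup J))<\tau_JW_{v+w}(y\mid X(U))\big\}\Bigm|\Omega\Big].
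\]

Let $A'\sim Q$ be independent of $A$, with counts $X'$. The columns in $F$ are constant on $\Omega$. By \eqref{eq:spread}, we may replace the columns in $D\setminus F$ by those of $A'$ at the cost of a factor $e^{2k}$. All columns of $R$ are replaced, and they do not occur in the indicator. By Lemma~\ref{lem:poisson}, averaging over them bounds $W(y\mid\cdot)$ by $e^{O(k)}$ times the left side of the inequality in the indicator. We bound this by the right side and drop the indicator. With $U_1=U\cap F$, we get
\begin{equation}\label{eq:G}
G\le e^{O(k)}\,\tau_J\,\E\big[W_{v+w}\big(y\mid X(U_1)+X'(U\setminus U_1)\big)\bigm|A\in\Omega\big].
\end{equation}

The expectation in \eqref{eq:G} depends on $J$ only through $v$. This vector is determined by the numbers $|J\cap V_c|$, so it takes at most $2^{2k+K}\le2^{3k}$ values. We enlarge the bound by summing over all these values $v$, over all pairs $U,R$, and over all $U_1\subseteq U$. The sum over $J$ then factors out, and
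\[
\sum_{J\subseteq\cL}p^{|J|}\tau_J\le e^{-C'k}(1+k/\ell)^\ell\le e^{k-C'k}.
\]
What remains refers to neither $F$ nor $\cL$. So the sum over $\Omega$ is at most the unconditional expectation of $W_{v+w}(y\mid X(U_1)+X'(U\setminus U_1))$, and the sum of this over $y$ is one. Altogether,
\[
P\le e^{O(k)-C'k}\sum_{U,R}(2p)^{|U|}p^{|R|}\le e^{O(k)-C'k}e^{3k}\le e^{-k}
\]
for large $C'$. A union bound over the snapshots and Lemma~\ref{lem:short} finish the proof.
\end{proof}

\begin{lemma}\label{lem:supply}
Fix $\rho\in(0,1]$. W.h.p., for every partition,
\[
\iota(U,J,R)\le\sum_{a:\,v_a>0}v_a\Big(\kappa_{\lambda_a}(\lambda_a-w_a)+\frac\rho{w_a}\Big)+O(k),
\]
where a summand with $w_a=0$ is infinite.
\end{lemma}

\begin{proof}
Condition on a set $D$ with $|D|\le2k$. Suppose first that $X(U)$, $X(J)$ and $X(R)$ have independent Poisson entries. By Lemma~\ref{lem:basic}(iii), $\iota$ then exceeds the sum by more than $C'k/\rho$ with probability at most $e^{-C'k}$. Passing to $Q$ costs a factor $e^{O(k)}$ by Lemma~\ref{lem:poisson}, and there are at most $3^{2k}$ partitions. So for large $C'$ the claim fails under $Q$ with probability at most $e^{-2k}$.

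The claim concerns only $D$, $A_D$ and $Y$. To pass to $\mu$, it therefore suffices to show that $\Lambda=\ln(\mu(A_D)/Q(A_D))\le k$ w.h.p. Let $Q_i$ be the law of $A_i$ under $Q$. The chain rule and convexity give
\[
\E[\Lambda\mid D]\le\sum_{i\in D}\E\,\KL\big(\mu(A_i\in\cdot\mid A_1,\dots,A_{i-1})\,\big\|\,Q_i\big).
\]
Averaging over $D$ yields $\E\Lambda\le p\,\KL(\mu\|Q)\le2pm\ln n=o(k)$. Since $\E e^{-\Lambda}\le1$, the negative part of $\Lambda$ has mean at most $1$. Markov's inequality completes the proof.
\end{proof}

So far, the sizes of the classes have entered only through $K\le k/\ln^4n$.

\subsection{Counting the Rounds}\label{sec:rounds}
\subsubsection*{Outline} We want to apply the two lemmas to the ones that a single machine lists in a single round. If these make up a small share of the unknown ones in each query, they are paid for at the rate given by the left end of a step. This can fail when the other machines have almost finished a class. We therefore treat a class as entirely known once a small fraction of its ones is listed, and we collect payment only for that fraction.

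\begin{proposition}\label{prop:lower}
Let $\gamma>0$ and let $q\ge q_0(\gamma)$ be fixed. W.h.p., if the protocol achieves $\eps$-recovery, then
\[
(1-2\eps-o(1))\,k\ln\frac n\ell\le\sum_{a=1}^mC_r(W,\lambda_a(D))+\gamma rm+O(rk).
\]
\end{proposition}

\begin{proof}
Let $\eta>0$ be small, $q\ge3/\eta$ and $k_c=|D\cap V_c|$. We have $p|V_c|\ge\ln^4n$. The set $F_0$ is independent of $D$, and w.h.p.\ $|F_0|=o(|V_c|)$ for all $c$. By the Chernoff bound, w.h.p.\ the following holds for all classes: $k_c=(1+o(1))p|V_c|$, each machine holds at most $\eta k_c$ ones of $V_c$, and $F_0$ contains $o(k_c)$ of them.

\emph{The staircases.} Order the ones of $V_c$ by the round in which they enter the list, with $F_0$ first and unlisted ones last. The first $\lceil\eta k_c\rceil$ of them form the \emph{head} of the class. Let $j_c\in\{1,\dots,r\}$ be the first round after which the whole head is listed, or $j_c=r$ if there is none. At the start of a round $j\le j_c$, at most $\eta k_c$ ones of $V_c$ are listed. For each query $a$ the numbers
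\[
u_{a,j}=\sum_{c:\,j_c\le j}\lambda_a(D\cap V_c),\qquad j=0,\dots,r,
\]
form a staircase that ends at $\lambda_a=\lambda_a(D)$.

\emph{One machine in one round.} At snapshot $(j,t)$, let $J$ be the set of head members on machine $t$ that enter the list in round $j$. They belong to classes with $j_c\ge j$. Let $R$ be the set of ones in classes with $j_c\ge j$ that are not on the list of this snapshot, and let $U$ be the rest of $D$. This partition is admissible in Lemma~\ref{lem:price}.

Only machine $t$ has written in round $j$. So $R$ contains at least $(1-2\eta)k_c$ ones of every class with $j_c\ge j$, and $w_a\ge(1-2\eta)(\lambda_a-u_{a,j-1})$ for every query. By Lemmas~\ref{lem:basic}(ii) and~\ref{lem:cont}, whenever $v_a>0$,
\[
\kappa_{\lambda_a}(\lambda_a-w_a)+\frac\eta{w_a}\le b_{a,j}:=\frac1{1-2\eta}\Big(\kappa_{\lambda_a}(u_{a,j-1})+\frac{\omega(2\eta)+\eta}{\lambda_a-u_{a,j-1}}\Big).
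\]
We set $b_{a,j}=\infty$ if $u_{a,j-1}=\lambda_a$, and $0\cdot\infty=0$. Lemmas~\ref{lem:price} and~\ref{lem:supply} with $\rho=\eta$ give
\begin{equation}\label{eq:step}
|J|\ln\frac n\ell\le\sum_{i\in J}\sum_a\lambda_a(\{i\})\,b_{a,j}+O(k).
\end{equation}

\emph{Summing up.} The numbers $b_{a,j}$ are non-decreasing in $j$. So for $i\in V_c$ we may replace $b_{a,j}$ in \eqref{eq:step} by $b_{a,j_c}$. The sets $J$ for the $rq$ pairs $(j,t)$ are disjoint, and together they contain at most a fraction $\eta+o(1)$ of the ones of each class. Hence the right sides of \eqref{eq:step} add up to at most
\begin{multline*}
(\eta+o(1))\sum_a\sum_{j=1}^r(u_{a,j}-u_{a,j-1})\,b_{a,j}+O(rk)\\
\le\frac{\eta+o(1)}{1-2\eta}\sum_a\Big(C_r(W,\lambda_a)+r\big(\omega(2\eta)+\eta\big)\Big)+O(rk).
\end{multline*}

For the left sides, let $k_c^*$ be the number of ones of $V_c$ on the final list. The head contains $\min\{\lceil\eta k_c\rceil,k_c^*\}\ge\eta k_c^*$ of them. If the protocol succeeds, then $\sum_ck_c^*\ge(1-2\eps)|D|$. After removing $F_0$, the sets $J$ therefore have total size at least $\eta(1-2\eps-o(1))k$. We divide by $\eta$, use $C_r\le r$, and choose $\eta$ small in terms of $\gamma$.
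\end{proof}

\subsection{Proofs of the Theorems}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:xi}, $\kappa_\lambda(0)=0$ implies that $\partial_\lambda W_\lambda(y\mid0)=W_\lambda(y\mid1)-W_\lambda(y\mid0)$ vanishes for all $y$. As $W$ is non-trivial, one of the entire functions $\lambda\mapsto W_\lambda(y\mid0)$ is not constant. So $\kappa_\lambda(0)>0$ outside a discrete set of $\lambda$, and $C_r(W)>0$.

By Lemma~\ref{lem:score}, $g$ is a supremum of continuous functions and hence lower semicontinuous. Rescaling a nearly optimal staircase slightly, we obtain a nearly optimal staircase with $\kappa_\lambda(0)>0$. After we delete the steps of width zero, all steps have positive area. Now (a) follows from Proposition~\ref{prop:upper}.

In (b) we have $\ln(n/\ell)=(1-o(1))\ln(n/k)$. Apply Proposition~\ref{prop:lower} with a constant $\gamma'$ in place of $\gamma$. Its right side is at most $m(C_r(W)+\gamma'r)+O(k)$. For small $\gamma'$ this is below $(1-\gamma/2)(1-2\eps)k\ln(n/k)$, so the protocol fails w.h.p.
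\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noiseless}]
Here $g(u,w)=w\,\E\varphi(M/w)$. We have $\varphi(1+x)=x^2/2-x^3/6+O(x^4)$ uniformly for $x\ge-1$. The Poisson moments give $g(u,w)=1/2+O(1/w)$ for $w\ge1$.

Write $w_j=\lambda-u_{j-1}$, so that step $j$ has area $(1-w_{j+1}/w_j)\,g(u_{j-1},w_j)$. A step with $w_j\ge1$ has area at most $1/2+O((w_j-w_{j+1})/w_j^2)$. These error terms sum to $O(1)$, by comparison with $\int_1^\infty w^{-2}dw$. The steps with $w_j<1$ have total area at most $\int_0^1\ln(1+1/w)\,dw$ by Lemma~\ref{lem:basic}(i). Hence $C_r\le r/2+O(1)$. Conversely, take $w_j=z^{r+1-j}$ for $j\le r$ and a large constant $z$. Every step has area $1/2-O(1/z)$, so $C_r\ge r/2$.

This staircase has $\lambda=z^r$, so Proposition~\ref{prop:upper} applies for $r\le c\ln n/\ln z$. That proves (b) and the upper bound in (a). The lower bound in (a) follows from Proposition~\ref{prop:lower} as before, since $rk=o(k\ln n)$.

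In (c) we may assume $m\le k\ln n$. Then $\ln(n/\ell)=\Omega(\ln n)$, and Proposition~\ref{prop:lower} with $\gamma=1$ gives $\Omega(k\ln n)\le2rm+O(rk)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Z}]
We claim that, uniformly as $\lambda=u+w\to\infty$,
\begin{equation}\label{eq:Z}
g(u,w)=\frac{sw}{2(\lambda-su)}+o(1).
\end{equation}
Write $Y=N'+M'$ with $N'\sim\Bin(N,s)$ and $M'\sim\Bin(M,s)$. Then $M'\sim\Po(sw)$, and $M-M'$ is independent of $(N,Y)$. By passing to subsequences we may assume $u/\lambda\to x$.

Suppose that $x<1$. We have $\zeta=\sqrt w(\xi-1)=\E[M'-sw\mid N,Y]/\sqrt w$. Given $N$, the variables $N'$ and $M'$ are independent with variances $s(1-s)N$ and $sw$. By the local limit theorems for the binomial and Poisson distributions, $\zeta$ converges in law to the corresponding conditional mean for Gaussian summands. This is a centered normal variable with variance $s(1-x)/(1-sx)$. Now $w\varphi(1+\zeta/\sqrt w)$ is at most $\zeta^2$ and tends to $\zeta^2/2$ locally uniformly, and $\E\zeta^4$ is bounded. This gives \eqref{eq:Z}.

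Suppose that $x=1$. With $h$ from Lemma~\ref{lem:score}, we have $g-\gamma\le\E[(M-w)h(N,N'+M')]$. The expectation becomes zero if we replace $M'$ by an independent copy $M''$. The binomial distribution is unimodal, so shifting $N'$ by one changes its conditional law by $O((N+1)^{-1/2})$ in total variation. The replacement therefore costs
\[
O\big(Hw^{-1/2}u^{-1/2}\,\E[|M-w|\,|M'-M''|]\big)=O\big(H\sqrt{w/u}\big)=o(1).
\]
As $\gamma$ is arbitrary, $g\to0$, and \eqref{eq:Z} holds again.

By \eqref{eq:Z}, a staircase has area $\frac12\sum_j\big(1-\frac{\lambda-su_j}{\lambda-su_{j-1}}\big)+o(1)$. The $r$ ratios have product $1-s$, so their sum is smallest when they are equal. Thus $C_r(W,\lambda)\to\frac r2(1-(1-s)^{1/r})$ as $\lambda\to\infty$.

The upper bound is Proposition~\ref{prop:upper} with $\lambda=\ln n$ and equal ratios. The lower bound is Proposition~\ref{prop:lower}, because w.h.p.\ $\lambda_a(D)=(1+o(1))p\lambda_a([n])$ for all $a$.
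\end{proof}

The last proof excludes an intermediate number of listed ones. It is in the spirit of the overlap gap property of Gamarnik and Zadik \cite{GZ}.

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Under $Q$, let every half-edge pick a uniformly random query. The design is $Q$ conditioned on all pools having size $\Gamma$. By Poissonization this event has probability at least $\pi_\Gamma(\Gamma)^m\ge n^{-2m}$. Grouping the agents by degree gives $K=O(1)$ classes, so Lemmas~\ref{lem:short} to~\ref{lem:supply} apply.

Let $\eta$ be small and $q\ge3/\eta$. W.h.p.\ $F_0$ contains $o(k)$ ones and each machine holds at most $\eta k$ ones. A single bit enlarges the list only within one machine. So a successful run has a snapshot at which $J=D\cap\cL$ satisfies $\eta k\le|J|\le2\eta k$.

Take $U=\emptyset$ and $R=D\setminus J$. All queries have the same $\lambda=\lambda_a(D)\to\infty$, and $v_a=(1+o(1))\lambda|J|/k\le3\eta\lambda$ because $\Delta\to\infty$. The two preceding proofs show that $g(0,\lambda)\to s/2$. Lemmas~\ref{lem:cont}, \ref{lem:price} and~\ref{lem:supply} give, after division by $|J|$,
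\[
\ln\frac n\ell\le\frac mk\cdot\frac{s/2+\omega(3\eta)+\eta+o(1)}{1-3\eta}+O(1)\le\Big(1-\frac\gamma2\Big)\ln\frac nk
\]
for small $\eta$. So $\ell\ge k(n/k)^{\gamma/2}$, which contradicts $\ell=3B+O(k\ln^2n)$.
\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

For message passing networks, the first question of \cite{HKR} now has a precise answer. On the doubly regular design with the Z-channel, thresholding is asymptotically optimal, and no training improves the leading constant. If the design may be changed, depth helps, and depth $r$ is worth exactly $C_r(W)$ nats per query. Even then, $r$ thresholding steps perform as well as the best network. Since Theorem~\ref{thm:main} holds for every channel, it also answers the second question, on semi-quantitative queries.

The lower bounds also explain the sequential nature of decoders based on spatial coupling. On a block design, any distributed decoder that works with $O(k)$ queries needs $\Omega(\ln n)$ rounds unless it communicates $n^{1-o(1)}$ bits.

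Some restriction on the design is necessary in our model. If the design is a fixed matrix known to everybody, a machine with unlimited computation decodes optimally without any communication. Our theorems therefore say nothing about algebraic constructions. They also do not cover the linear regime or a constant probability of misreading a zero, where the bound of \cite{HKR} is of order at least $n$.

\subsubsection*{Summary} We determined the number of queries for approximate recovery in $r$ rounds, for every channel and over all block designs. One open problem is the corresponding constant for exact recovery, where rounds can also be spent on correcting errors. Another is the constant for noiseless queries at $r=\Theta(\ln n)$, where our bounds match only in order. Finally, we do not know whether the lower bound extends to sparse Bernoulli designs in which every agent has its own inclusion probabilities.

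\end{document}
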